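\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\bm{W}}
\newcommand{\J}{\bm{J}}
\newcommand{\I}{\bm{I}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\xb}{\overline{\bm{x}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Tight Convergence Bounds for Decentralized SGD\\ under Arbitrarily Time-varying Mixing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many iterations decentralized SGD (D-PSGD) needs on smooth non-convex objectives when the mixing matrices change arbitrarily over time. The recent bound of Zhang, Nguyen, and He depends on the smallest spectral gap in the schedule and on averages of inverse gaps, so one disconnected iteration makes it infinite. We replace these parameters by a single explicit quantity, the \emph{capacity} $\Gamma$ of the schedule. With learning rates fitted to the schedule, D-PSGD reaches accuracy $\epsilon$ once $\Gamma$ exceeds a constant times $Lf_0/\epsilon$, where $L$ is the smoothness and $f_0$ the initial suboptimality. For heterogeneous data and small $\epsilon$, we prove a matching lower bound for \emph{every} sequence of gaps and \emph{every} predetermined sequence of learning rates. The two bounds differ by an absolute constant. For a constant learning rate, the same analysis improves the earlier bound term by term. As a consequence, a multi-phase design can save at most a constant factor of the energy budget in any guarantee based on spectral gaps alone.
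\end{abstract}

\section{Introduction}

In \emph{decentralized federated learning (DFL)}, nodes train a common model by alternating local gradient steps with weighted averaging among neighbors~\cite{Lian}. The weights form the \emph{mixing matrix}. Dense matrices keep the local models close and sparse ones save energy, so there is good reason to vary the matrix during training. Choosing such a schedule requires knowing how it affects convergence.

Zhang, Nguyen, and He~\cite{ZNH} gave a convergence theorem for this purpose, in which the spectral gap $p^{(t)}$ may change at every iteration. Their bound grows with $1/\min_t p^{(t)}$ and with averages of inverse gaps, and is thus driven by the worst iterations. It excludes any schedule containing a deterministic disconnected matrix, including the two-phase schedule that motivates their work. It also has no matching lower bound, so a design that minimizes it need not be a good design.

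In this work we determine, up to absolute constants, which gap sequences allow D-PSGD to converge on non-convex objectives.

\subsection{Related Works}

\textbf{Convergence of D-PSGD.} Following~\cite{Lian}, Koloskova et al.~\cite{Kol} analyzed random matrices that contract uniformly over windows of fixed length. For one fixed matrix, Takezawa, Koloskova, and Stich~\cite{TKS} sharpened the noise term by using the whole spectrum. \emph{Our analysis recovers the non-convex rates of both works and needs no uniform contraction.}

\textbf{Irregular communication.} The closest result is the theorem of~\cite{ZNH}, recalled in Section~\ref{sec:prior}. Unequal communication intervals were treated in~\cite{Li,Qin}, whose non-convex bounds use a constant learning rate limited by the longest interval. Gradient tracking has been analyzed under a uniform gap~\cite{HY} and under uniform window mixing~\cite{Alg}. \emph{In our main theorem, a poorly connected stretch costs no more than its own duration, up to constants.}

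\textbf{Lower bounds.} The algorithm-independent bounds of~\cite{LuDeSa,HY} describe the network by one gap. Most bounds specific to D-PSGD or Local SGD concern convex objectives and regular communication~\cite{Kol,Wood,Patel}. In the non-convex case, \cite{QinOver} shows that Local SGD fails when a constant learning rate is too large, and Drori and Shamir~\cite{DS} treat single-node SGD with arbitrary learning rates. \emph{To our knowledge, no earlier lower bound is tight for each individual gap sequence.}

\textbf{Borrowed techniques.} The descent step of our upper bound is standard~\cite{Kol}, and the treatment of noise through a trace follows~\cite{TKS}. Weighting iterates by their learning rates follows~\cite{GL}. Mixing repeatedly between gradient steps is the idea of~\cite{Ber}, and is combined with gradient accumulation in~\cite{LuDeSa,HY}. Our lower bound uses two ideas of~\cite{DS}: placing each noise vector in new coordinates, and using these coordinates to cancel the decrease of the objective.

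\subsection{Summary of Contributions}

1) We define the capacity of a schedule and show that large capacity implies convergence (Theorem~\ref{thm:upper}). No worst-case network parameter appears.

2) We show that this condition is also necessary, for every gap sequence and all predetermined learning rates (Theorem~\ref{thm:lower}).

3) With the constant learning rate and the convergence criterion of~\cite{ZNH}, we obtain a bound that is never larger, up to a constant, and can be smaller by an unbounded factor (Corollary~\ref{cor:const}).

4) We find the order of the least energy budget that gaps can certify, and show that one phase attains it (Corollary~\ref{cor:energy}).

\textbf{Roadmap.} Section~\ref{sec:bg} fixes the model. Section~\ref{sec:conv} states the convergence results, Section~\ref{sec:design} applies them to design, and Section~\ref{sec:end} lists open cases. \textbf{The appendix contains every proof.}

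\section{Background and Problem Formulation}\label{sec:bg}

\subsection{Decentralized Learning Algorithm}

There are $m\ge2$ nodes with objectives $F_i:\R^d\to\R$, whose average $F$ has minimum $F_{\inf}$. Starting from deterministic points, D-PSGD computes
\begin{equation}\label{eq:alg}
\x_i^{(t+1)}=\sum_{j=1}^m \W^{(t)}[i,j]\big(\x_j^{(t)}-\eta_t\,g_j(\x_j^{(t)};\xi_j^{(t)})\big),\qquad 0\le t<T .
\end{equation}
The learning rates $\eta_t\ge0$ are fixed in advance, $g_j$ is an unbiased estimate of $\nabla F_j$, and all samples $\xi_j^{(t)}$ and matrices $\W^{(t)}$ are mutually independent. Rows and columns of $\W^{(t)}$ sum to one; symmetry is not needed. Put
\[
\J:=\tfrac1m\bm1\bm1^\top,\qquad \rho(\W):=\|\E[\W^\top\W]-\J\|,\qquad p^{(t)}:=1-\rho(\W^{(t)}).
\]
We require only $p^{(t)}\ge0$, which every doubly stochastic matrix satisfies. We keep the assumptions of~\cite{ZNH}, each for all arguments:
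\begin{enumerate}
\item[(A1)] each $\nabla F_i$ is $L$-Lipschitz;
\item[(A2)] $\frac1m\sum_i\E\|g_i(\x_i;\xi_i)-\nabla F_i(\x_i)\|^2\le\hat\sigma^2+\frac{M_1}{m}\sum_i\|\nabla F(\x_i)\|^2$;
\item[(A3)] $\frac1m\sum_i\|\nabla F_i(\x)\|^2\le\hat\zeta^2+M_2\|\nabla F(\x)\|^2$.
\end{enumerate}
Let $\xb^{(t)}:=\frac1m\sum_i\x_i^{(t)}$ and $\Xi_t:=\frac1m\sum_i\E\|\x_i^{(t)}-\xb^{(t)}\|^2$, and let $f_0>0$ bound $F(\xb^{(0)})-F_{\inf}$. Time indices in sums range over $\{0,\dots,T-1\}$. We say that D-PSGD achieves \emph{$\epsilon$-convergence} if $\sum_t\eta_t>0$ and
\begin{equation}\label{eq:crit}
\frac{\sum_t\eta_t\,\E\|\nabla F(\xb^{(t)})\|^2}{\sum_t\eta_t}\le\epsilon .
\end{equation}
For a constant learning rate, this is the unweighted criterion of~\cite{ZNH}.

\subsection{The Existing Bound}\label{sec:prior}

Let $\pi_s:=\sum_{t=s+1}^\infty\prod_{j=s+1}^{t-1}(1-p^{(j)}/2)$, $\Pi_1:=\frac1T\sum_s\pi_s$, $\Pi_2:=\frac1T\sum_s\pi_s/p^{(s)}$, and $p_{\min}:=\inf_{t\ge0}p^{(t)}$. The main theorem of~\cite{ZNH}, in the form reached at the end of its proof, gives $\epsilon$-convergence once $T$ exceeds a constant times
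\begin{equation}\label{eq:prior}
\frac{Lf_0}{\epsilon}\left[\frac{\sqrt{(1+M_1)(1+M_2)}}{p_{\min}}+M_1+\frac{\hat\sigma^2}{m\epsilon}
+\sqrt{\frac{(M_1\hat\zeta^2+\hat\sigma^2)\Pi_1+\hat\zeta^2\Pi_2}{\epsilon}}\right]+\frac{L^2(1+\pi_0)\Xi_0}{\epsilon}.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

\subsection{The Capacity of a Schedule}

A \emph{profile} is an array $\lambda_{s,t}=\lambda_{t,s}\in[0,1]$ with $\lambda_{t,t}=1$ such that
\[
\rho(\W^{(t-1)}\cdots\W^{(s)})\le\lambda_{s,t}^2\quad(s<t),\qquad \lambda_{s,t}\le\lambda_{s,j}\lambda_{j,t}\quad(s\le j\le t).
\]
By independence, $\rho$ is submultiplicative along the schedule. Hence both the \emph{gap profile} $\lambda_{s,t}=\prod_{j=s}^{t-1}\sqrt{1-p^{(j)}}$ and the \emph{exact profile} $\lambda_{s,t}=\rho(\W^{(t-1)}\cdots\W^{(s)})^{1/2}$ qualify. The exact profile also credits matrices that mix only jointly.

For $Q\ge2$, set $t_1=0$ and let $t_{k+1}$ be the least $t\in(t_k,T]$ with $\lambda_{t_k,t}\le1/Q$, or $T$ if there is none. The intervals $[t_k,t_{k+1})$ are the \emph{$Q$-epochs}. They form a partition $\cP_Q$ of the iterations, and each but the last shrinks disagreement by a factor of at least $Q$. The learning problem enters through
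\[
a:=M_1+\frac{\hat\sigma^2}{\epsilon},\quad b:=\sqrt{1+M_2+\frac{\hat\zeta^2}{\epsilon}},\quad A:=1+\frac am,\quad B:=\max\{b,\sqrt a\},\quad K:=\max\Big\{2,\frac BA\Big\}.
\]
The \emph{capacity} is $\Gamma:=\Gamma_1+\Gamma_2$, where
\begin{equation}\label{eq:cap}
\Gamma_1:=\sum_{I\in\cP_2}\phi(|I|),\qquad \phi(H):=\min\Big\{\frac HA,\sqrt{\frac Ha},\frac1b\Big\},\qquad \Gamma_2:=\frac{|\cP_K|}{A}.
\end{equation}
Terms with $a$ in the denominator are omitted when $a=0$.

The two parts correspond to two ways of using the network. \emph{Steady} learning rates spread small steps over a $2$-epoch. The three limits in $\phi$ come from the noise in the average model, the disagreement caused by noise, and the disagreement caused by heterogeneity. \emph{Pulsed} learning rates take one large step per $K$-epoch and otherwise only mix.

The capacity can be estimated directly from the gaps. Define $\gamma:=\gamma_1+\gamma_2$ by
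\[
\gamma_1(p):=\min\Big\{\frac1A,\sqrt{\frac pa},\frac pb\Big\},\qquad
\gamma_2(p):=\frac1A\min\Big\{1,\frac{\ln(1/(1-p))}{2\ln K}\Big\}.
\]

\begin{lemma}\label{lem:cap}
For the gap profile, with $\bar p:=\frac1T\sum_tp^{(t)}$,
\[
\tfrac13\sum_t\gamma(p^{(t)})\le\Gamma\le2+\tfrac43T\gamma_1(\bar p)+\sum_t\gamma_2(p^{(t)}).
\]
\end{lemma}

Our main result is the following pair of theorems.

\begin{theorem}[Sufficiency]\label{thm:upper}
Assume (A1)--(A3) and take any profile. If
\[
\Gamma\ge2000\,L(f_0+L\Xi_0)/\epsilon,
\]
then D-PSGD achieves $\epsilon$-convergence with explicit learning rates that depend only on the profile and on $L,m,a,b$.
\end{theorem}

\begin{theorem}[Necessity]\label{thm:lower}
There is an absolute constant $C\ge1$ with the following property. Take any $p^{(0)},\dots,p^{(T-1)}\in[0,1]$, and let $\Gamma$ be the capacity of their gap profile. Suppose that
\[
b\ge C\qquad\text{and}\qquad C(\Gamma+1+M_2)\le Lf_0/\epsilon .
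\]
Let $\W^{(t)}=\J+\sqrt{1-p^{(t)}}(\I-\J)$, a symmetric doubly stochastic matrix with gap $p^{(t)}$. For all $\eta_0,\dots,\eta_{T-1}\ge0$, there is an instance satisfying (A1)--(A3), $\Xi_0=0$, and $F(\xb^{(0)})-F_{\inf}\le f_0$, on which every run has
\[
\|\nabla F(\xb^{(t)})\|^2\ge2\epsilon\quad\text{and}\quad\|\nabla F(\x_i^{(t)})\|^2\ge2\epsilon\qquad\text{for all $i$ and all $t\le T$.}
\]
\end{theorem}

Thus, from a common starting point, the threshold for convergence is $\Gamma=\Theta(Lf_0/\epsilon)$ whenever
\begin{equation}\label{eq:regime}
b\ge C\qquad\text{and}\qquad Lf_0/\epsilon\ge8C(1+M_2).
\end{equation}
If $\hat\zeta>0$, this holds for all small $\epsilon$. Some such condition is needed, since identical noiseless nodes converge without communicating. All asymptotic notation in this paper conceals only absolute constants. The next three remarks take $\Xi_0=0$.

\textbf{Remark 1:} For a constant gap $0<p\le3/4$, Lemma~\ref{lem:cap} shows that under \eqref{eq:regime} the optimal number of iterations is
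\[
T^*(p)=\Theta\Big(\frac{Lf_0}{\epsilon\gamma(p)}\Big)=\Theta\left(\frac{Lf_0}{\epsilon}\min\Big\{A+\sqrt{\frac ap}+\frac bp,\ \frac{A\ln K}{p}\Big\}\right).
\]
For $M_1,M_2=O(1)$, the first branch is the rate of~\cite{Kol}. Pulsing is therefore the only gain over that rate that tuning the learning rates can offer in the worst case.

\textbf{Remark 2:} For varying gaps, $\sum_t\gamma(p^{(t)})\ge6000Lf_0/\epsilon$ suffices. In other words, $T$ need only be a constant times the \emph{harmonic mean} of the fixed-gap complexities $Lf_0/(\epsilon\gamma(p^{(t)}))$. With exact gradients, it suffices that $T$ be a large constant times
\[
\frac{Lf_0}{\epsilon\,\bar p}\,\ln\Big(2+M_2+\frac{\hat\zeta^2}{\epsilon}\Big).
\]
This is also necessary under \eqref{eq:regime} when all gaps are at most $3/4$. In the same setting, \eqref{eq:prior} contains $1/p_{\min}$ and $\epsilon^{-3/2}$.

\textbf{Remark 3:} The weights in \eqref{eq:crit} are needed to remove worst-case parameters. Let $M_2=C^2$ and $\hat\sigma=\hat\zeta=M_1=0$, and use $\I$ for $H$ iterations and $\J$ afterwards. The first $H$ iterations have capacity at most $2$. Theorem~\ref{thm:lower}, applied at accuracy $Lf_0/(C(3+C^2))$, keeps the squared gradient at $\Omega(Lf_0)$ throughout them. For small $\epsilon$, the unweighted criterion thus requires $T=\Omega(HLf_0/\epsilon)$ for any learning rates, whereas \eqref{eq:crit} needs only $T=H+O(Lf_0/\epsilon)$.

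\subsection{General and Constant Learning Rates}

Theorem~\ref{thm:upper} follows from a bound for general learning rates. Write
\begin{equation}\label{eq:XV}
\theta_t:=L\eta_t,\qquad X_t:=\sum_{s<t}\lambda_{s,t}\theta_s,\qquad V_t:=\sum_{s<t}\lambda_{s,t}^2\theta_s^2 .
\end{equation}

\begin{theorem}\label{thm:general}
Assume (A1)--(A3) and take any profile. Suppose that every $t$ with $\theta_t>0$ satisfies
\begin{equation}\label{eq:stable}
\Big(1+\frac{M_1}m\Big)\theta_t\le\frac1{10},\qquad \sqrt{1+M_2}\sum_{s\ne t}\lambda_{s,t}\theta_s\le\frac1{10},\qquad M_1\theta_t\sum_{s>t}\lambda_{t,s}^2\theta_s\le\frac1{100}.
\end{equation}
Then $\cE_t:=\E\|\nabla F(\xb^{(t)})\|^2+L^2\Xi_t$ obeys
\begin{equation}\label{eq:general}
\sum_t\theta_t\cE_t\le4Lf_0+\sum_t\theta_t\Big(\frac{2\hat\sigma^2\theta_t}{m}+16\hat\zeta^2X_t^2+16\hat\sigma^2V_t+16L^2\lambda_{0,t}^2\Xi_0\Big).
\end{equation}
If (A2) holds for each node separately, then $\lambda_{s,t}^2$ may be replaced in $V_t$ by $\bar\lambda_{s,t}^2:=\frac1m\E\|\W^{(t-1)}\cdots\W^{(s)}-\J\|_F^2$.
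\end{theorem}

For a constant learning rate, the relevant parameters are
\[
\Lambda_0:=\sum_t\lambda_{0,t}^2,\quad \Lambda_1:=\frac1T\sum_t\sum_{s<t}\lambda_{s,t}^2,\quad \Lambda_2:=\frac1T\sum_t\Big(\sum_{s<t}\lambda_{s,t}\Big)^2,\quad H_{\max}:=\max_t\sum_{s\ne t}\lambda_{s,t}.
\]

\begin{corollary}\label{cor:const}
Under (A1)--(A3), a constant learning rate gives $\frac1T\sum_t\E\|\nabla F(\xb^{(t)})\|^2\le\epsilon$ once $T$ exceeds an absolute constant times
\begin{equation}\label{eq:const}
\frac{Lf_0}{\epsilon}\left[1+\sqrt{1+M_2}\,H_{\max}+\sqrt{M_1H_{\max}}+\frac{M_1}m+\frac{\hat\sigma^2}{m\epsilon}+\sqrt{\frac{\hat\sigma^2\Lambda_1+\hat\zeta^2\Lambda_2}{\epsilon}}\right]+\frac{L^2\Lambda_0\Xi_0}{\epsilon}.
\end{equation}
For the gap profile and the exact profile, $\Lambda_0\le1+\pi_0$, $\Lambda_1\le\Pi_1$, $\Lambda_2\le2\Pi_2$, and $H_{\max}\le4/p_{\min}$.
\end{corollary}

\textbf{Remark 4:} The corollary implies the theorem of~\cite{ZNH}. It also removes the products $M_1\hat\zeta^2$ and $M_1M_2$, and divides the additive $M_1$ by $m$. If the gaps alternate between $\delta$ and $1/2$, then \eqref{eq:prior} grows like $1/\delta$, while \eqref{eq:const} stays bounded even at $\delta=0$. By Remark~3, the term in $H_{\max}$ cannot be deleted under the unweighted criterion.

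\textbf{Remark 5:} If every window of $\tau$ matrices has $\rho\le1-p$, the exact profile gives $H_{\max},\Lambda_1,\sqrt{\Lambda_2}=O(\tau/p)$, as in~\cite{Kol}. For a fixed symmetric matrix with non-principal eigenvalues $\mu_2,\dots,\mu_m$, the last part of Theorem~\ref{thm:general} replaces $\Lambda_1$ by $\frac1m\sum_{i\ge2}\mu_i^2/(1-\mu_i^2)$. This is the non-convex bound of~\cite{TKS}, which Theorem~\ref{thm:general} extends to arbitrary schedules.

\section{Consequences for Design}\label{sec:design}

\subsection{Energy Budget}

Let $D(p)$, for $p\in[0,p_{\max}]$ with $p_{\max}>0$, be the per-node energy budget that one iteration needs to achieve gap $p$. We assume that $D$ is positive, nondecreasing, and convex. Convexity holds for the optimal randomized design of~\cite{ZNH}, because expected costs are linear and $\rho$ is convex in the distribution of $\W$. The leading part of the design objective in~\cite{ZNH} is $\sum_tD(p^{(t)})$.

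Call a finite gap sequence \emph{sufficient} if some learning rates give $\epsilon$-convergence for all matrices with these gaps and all instances with the given parameters and $\Xi_0=0$.

\begin{corollary}\label{cor:energy}
Under \eqref{eq:regime}, the infimum of $\sum_tD(p^{(t)})$ over sufficient sequences of any length is
\[
\Theta\Big(\frac{Lf_0}{\epsilon}\inf_{0<p\le p_{\max}}\frac{D(p)}{\gamma(p)}\Big),
\]
and a constant sequence attains this order.
\end{corollary}

For Local SGD, \cite{Qin} observed that equal intervals minimize their upper bound. Corollary~\ref{cor:energy} applies to every valid bound in terms of the gaps. It is consistent with the experimental gains of two phases in~\cite{ZNH}, since it leaves room for constant factors and for the structure of particular data and networks.

\subsection{Gradient Accumulation}

Theorem~\ref{thm:lower} is specific to \eqref{eq:alg}. A node can do better by holding its model for $n$ iterations and averaging $n$ stochastic gradients, and our upper bound covers this variant too.

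\begin{corollary}\label{cor:accum}
Under (A1)--(A3), D-PSGD with accumulation achieves $\epsilon$-convergence if
\[
\sum_{I\in\cP_{2B}}\min\{1,|I|/A\}\ge1000\,L(f_0+L\Xi_0)/\epsilon .
\]
\end{corollary}

When all gaps are at least $p$ and $\Xi_0=0$, this gives $T=O\big(\frac{Lf_0}\epsilon(A+\ln(2B)/p)\big)$, which is the optimal rate of~\cite{HY} up to logarithms. The corollary itself needs no uniform gap.

\section{Conclusion}\label{sec:end}

We showed that one quantity, the capacity, decides up to constants whether D-PSGD can converge under a given sequence of spectral gaps. The lower bound is a worst case over matrices with those gaps and over dimensions, and it concerns predetermined learning rates shared by all nodes. Tight bounds for a prescribed sparse topology, for data-dependent learning rates, and for convex objectives are not addressed here.

\appendix

\subsection{Proof of Theorem~\ref{thm:general}}

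For a random matrix $\bm Y$ with $m$ rows, let $|\bm Y|:=(\frac1m\E\|\bm Y\|_F^2)^{1/2}$. Let $\bm Z_t$, $\bm G_t$, and $\bm N_t$ have $i$-th rows $\x_i^{(t)}-\xb^{(t)}$, $\nabla F_i(\x_i^{(t)})$, and $g_i(\x_i^{(t)};\xi_i^{(t)})-\nabla F_i(\x_i^{(t)})$. All second moments are finite, by induction on $t$. Put $e_t:=\E\|\nabla F(\xb^{(t)})\|^2$ and $\cE:=\sum_t\theta_t\cE_t$. Assumptions (A1)--(A3) give
\begin{equation}\label{eq:GN}
|\bm G_t|\le\hat\zeta+\sqrt{M_2e_t}+L\sqrt{\Xi_t}\le\hat\zeta+\sqrt{(1+M_2)\cE_t},\qquad |\bm N_t|^2\le\hat\sigma^2+2M_1\cE_t .
\end{equation}

\emph{Descent.} Mixing preserves the average. Let $\bar{\bm g}$ be the mean row of $\bm G_t$, so that $\E\|\bar{\bm g}-\nabla F(\xb^{(t)})\|^2\le L^2\Xi_t$. The noise is conditionally centered and independent across nodes. By smoothness and $\theta_t\le1$,
\begin{align*}
2L\,\E[F(\xb^{(t+1)})-F(\xb^{(t)})]&\le-2\theta_t\E\langle\nabla F(\xb^{(t)}),\bar{\bm g}\rangle+\theta_t^2\E\|\bar{\bm g}\|^2+\theta_t^2|\bm N_t|^2/m\\
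&\le-\theta_te_t+\theta_tL^2\Xi_t+\theta_t^2|\bm N_t|^2/m .
\end{align*}
Sum over $t$, and use \eqref{eq:GN} and the first condition in \eqref{eq:stable}:
\begin{equation}\label{eq:descent}
\cE\le2Lf_0+\frac{\hat\sigma^2}m\sum_t\theta_t^2+\frac15\cE+2L^2\sum_t\theta_t\Xi_t .
\end{equation}

\emph{Disagreement.} Let $\bm\Phi_{s,t}:=\W^{(t-1)}\cdots\W^{(s)}-\J$. Unrolling \eqref{eq:alg} gives
\[
\bm Z_t=\bm\Phi_{0,t}\bm Z_0-\sum_{s<t}\eta_s\bm\Phi_{s,t}(\bm G_s+\bm N_s).
\]
We have $\|\E[\bm\Phi_{s,t}^\top\bm\Phi_{s,t}]\|\le\lambda_{s,t}^2$. Hence $|\bm\Phi_{s,t}\bm Y|\le\lambda_{s,t}|\bm Y|$ whenever $\bm Y$ is independent of $\bm\Phi_{s,t}$, as $\bm G_s$ and $\bm N_s$ are. The terms $\bm\Phi_{s,t}\bm N_s$ are orthogonal for different $s$, because $\bm N_s$ is centered given all the matrices and all earlier samples. The triangle inequality and \eqref{eq:GN} now yield
\begin{equation}\label{eq:Xi}
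\frac{L^2\Xi_t}4\le L^2\lambda_{0,t}^2\Xi_0+\hat\zeta^2X_t^2+(1+M_2)\Big(\sum_{s<t}\lambda_{s,t}\theta_s\sqrt{\cE_s}\Big)^2+\hat\sigma^2V_t+2M_1\sum_{s<t}\lambda_{s,t}^2\theta_s^2\cE_s .
\end{equation}
Multiply by $\theta_t$ and sum over $t$. For the third term, apply Cauchy--Schwarz and then the second condition in \eqref{eq:stable}, once at $t$ and once at $s$ (Schur's test):
\[
(1+M_2)\sum_t\theta_tX_t\sum_{s<t}\lambda_{s,t}\theta_s\cE_s\le\frac{\sqrt{1+M_2}}{10}\sum_s\theta_s\cE_s\sum_{t>s}\lambda_{s,t}\theta_t\le\frac{\cE}{100}.
\]
By the third condition, the last term of \eqref{eq:Xi} contributes at most $2\cE/100$. Therefore
\[
L^2\sum_t\theta_t\Xi_t\le4\sum_t\theta_t\big(L^2\lambda_{0,t}^2\Xi_0+\hat\zeta^2X_t^2+\hat\sigma^2V_t\big)+0.12\,\cE .
\]
After substitution in \eqref{eq:descent}, the coefficient of $\cE$ on the right is $0.44<1/2$. This proves \eqref{eq:general}.

Finally, the rows $\bm N_{s,i}$ of $\bm N_s$ are orthogonal in expectation. If (A2) holds node by node, then
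\[
|\bm\Phi_{s,t}\bm N_s|^2=\frac1m\sum_i\E[\bm\Phi_{s,t}^\top\bm\Phi_{s,t}][i,i]\;\E\|\bm N_{s,i}\|^2\le\hat\sigma^2\bar\lambda_{s,t}^2+2M_1\lambda_{s,t}^2\cE_s .
\]
Using this in \eqref{eq:Xi} proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $c:=1/50$. We construct two sequences, each of which satisfies, whenever $\theta_t>0$,
\begin{equation}\label{eq:four}
A\theta_t\le c,\qquad b\sum_{s\ne t}\lambda_{s,t}\theta_s\le5c,\qquad aV_t\le3c^2,\qquad a\theta_t\sum_{s>t}\lambda_{t,s}^2\theta_s\le5c^2 .
\end{equation}

\emph{Steady rates.} List the $2$-epochs as $I_1,I_2,\dots$, and put $\phi_k:=\phi(|I_k|)$. Call $k$ \emph{selected} if $\phi_j\le2^{j-k}\phi_k$ for all $j>k$. For any $k$, an index $j\ge k$ that maximizes $2^{-j}\phi_j$ is selected and has $\phi_k\le2^{k-j}\phi_j$. Summing over $k$ shows that the selected epochs carry at least half of $\Gamma_1$. Set $\theta_t:=c\phi_k/|I_k|$ on each selected $I_k$, and $\theta_t:=0$ elsewhere. Then $\sum_t\theta_t\ge c\Gamma_1/2$ and $A\theta_t\le c$.

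On every epoch, $b\sum\theta_s\le c$ and $a\sum\theta_s^2\le c^2$. If $s\in I_j$ and $t\in I_k$ with $j\ne k$, then $|j-k|-1$ full epochs lie between them, so $\lambda_{s,t}\le2^{1-|j-k|}$. Geometric sums give the second and third inequalities in \eqref{eq:four}. For $t$ in a selected $I_k$,
\[
a\theta_t\sum_{s>t}\lambda_{t,s}^2\theta_s\le\frac{ac^2\phi_k^2}{|I_k|}\Big(1+\sum_{i\ge1}4^{1-i}2^i\Big)\le5c^2 .
\]

\emph{Pulsed rates.} Set $\theta_t:=c/A$ at the first iteration $t_k$ of each $K$-epoch, and $\theta_t:=0$ elsewhere. Then $\sum_t\theta_t=c\Gamma_2$ and $\lambda_{t_j,t_k}\le K^{-|j-k|}$. Since $\sum_{i\ge1}K^{-i}\le2A/B$ and $\sum_{i\ge1}K^{-2i}\le2A^2/B^2$, \eqref{eq:four} holds.

\emph{Conclusion.} One of the two sequences has $\sum_t\theta_t\ge\Gamma/200\ge10L(f_0+L\Xi_0)/\epsilon$. It satisfies \eqref{eq:stable}, by \eqref{eq:four}. Let $t_0$ be the first index with $\theta_{t_0}>0$. Then $\sum_t\theta_t\lambda_{0,t}^2\le\theta_{t_0}+\sum_{t>t_0}\lambda_{t_0,t}\theta_t\le1/5$. Using $\hat\sigma^2\le a\epsilon$ and $\hat\zeta^2\le b^2\epsilon$ in \eqref{eq:general}, we get
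\[
\frac{\sum_t\theta_t\cE_t}{\sum_t\theta_t}\le\frac{4L(f_0+L\Xi_0)}{\sum_t\theta_t}+(2c+400c^2+48c^2)\epsilon\le0.4\epsilon+0.22\epsilon<\epsilon .
\]
This implies \eqref{eq:crit}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout this proof, $\lambda$ is the gap profile. We first show that steps which keep the disagreement small have total length $O(\Gamma)$.

\begin{lemma}\label{lem:pack}
Let $\vartheta_t\in[0,1/A]$. Suppose that $b\sum_{s<t}\lambda_{s,t}\vartheta_s\le1$ and $a\sum_{s<t}\lambda_{s,t}^2\vartheta_s^2\le1$ whenever $\vartheta_t>0$. Then $\sum_t\vartheta_t\le3\Gamma$.
\end{lemma}

\begin{proof}
Any two indices $s,t$ of one $Q$-epoch have $\lambda_{s,t}>1/Q$. Call $t$ \emph{closing} if it is the last index of its $2$-epoch with $\vartheta_t>0$. Apply the hypotheses at the closing index of a $2$-epoch $I$. The other indices of $I$ then satisfy $b\sum\vartheta_s\le2$ and $a\sum\vartheta_s^2\le4$. By Cauchy--Schwarz and $\vartheta_s\le1/A$, they contribute at most $2\phi(|I|)$. So the non-closing indices contribute at most $2\Gamma_1$ in total.

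Let $l_1<\dots<l_n$ be the closing indices in one $K$-epoch. It remains to show that they contribute at most $3/A$. This is clear for $n\le2$, so let $n\ge3$. At least $n-2$ full $2$-epochs lie between $l_1$ and $l_n$, so $1/K<\lambda_{l_1,l_n}\le2^{2-n}$. Hence $n-2<\log_2K$, which forces $K>2$ and $K=B/A$.

For $j<n$, put $x_j:=1/\lambda_{l_j,l_{j+1}}\ge1$. The hypotheses at $l_{j+1}$ give $\vartheta_{l_j}\le x_j/B$. The gap profile is multiplicative, so $\prod_jx_j<K$. Since $\sum_j(x_j-1)\le\prod_jx_j-1$, we have $\sum_jx_j\le K+n-2\le2K$. The contribution is thus at most $2K/B+1/A=3/A$.
\end{proof}

The hard instance has a direction of descent crossed by periodic barriers, which stop the nodes whenever they disagree. Long steps could jump over the barriers, so the objective cancels their gain. We first define the intended trajectory, and then build an objective that produces it.

Steps 1--4 use normalized units, with arbitrary parameters $\alpha\ge0$, $\beta\ge10$, $\chi\in\{0,1\}$, and learning rates $\theta_t\ge0$. The sums $X_t,V_t$ are formed from these $\theta_t$ as in \eqref{eq:XV}. We need three scalar functions.
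\begin{itemize}
\item $S(s)$ equals $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. Thus $0\le S'\le3/2$, and $S'=0$ outside $(0,1)$.
\item $\psi(s)$ equals $s^2/2$ for $|s|\le1$, and $|s|-1/2$ otherwise. Thus $\psi(s)\ge|s|-1/2$ everywhere.
\item $h$ is $6$-periodic with minimum $0$. Its derivative is continuous, equals $1$ on $[0,2]$ and $-1$ on $[3,5]$, and is linear on $[2,3]$ and $[5,6]$. Thus $0\le h\le5/2$.
\end{itemize}

\textbf{Step 1: The intended trajectory.} Let $\bm c_i:=(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)$; these unit vectors sum to zero. Let $\bm E_{t,i}$ be the standard basis of $\R^{T\times m}$, let $\xi_i^{(t)}$ be independent uniform signs, and put
\[
\bm n_i^{(t)}:=(\beta\bm c_i,\ \alpha\xi_i^{(t)}\bm E_{t,i}),\qquad \delta_*:=\min\{1,m/\alpha^2\},
\]
with $\delta_*=1$ if $\alpha=0$. Starting from $u_0=U_0=0$ and $\w_i^{(0)}=0$, define
\begin{equation}\label{eq:ref}
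\begin{aligned}
r_t&:=\|\w_i^{(t)}\|,\qquad \kappa_t:=\big(\psi'(r_t)+S'(r_t-1)h(U_t)\big)/r_t\quad(\kappa_t:=1\text{ if }r_t=0),\\
\delta_t&:=\theta_t\big(1-S(r_t-1)h'(U_t)\big),\qquad u_{t+1}:=u_t+\delta_t,\qquad U_{t+1}:=U_t+\delta_t\mathbf 1[\delta_t\le\delta_*],\\
\w_i^{(t+1)}&:=\sum_j\W^{(t)}[i,j]\big((1-\theta_t\kappa_t)\w_j^{(t)}+\theta_t\bm n_j^{(t)}\big).
\end{aligned}
\end{equation}
We check by induction that $r_t$ depends neither on $i$ nor on the signs. Let $\bm P_{s,t}:=\W^{(t-1)}\cdots\W^{(s)}=\J+\lambda_{s,t}(\I-\J)$. If the claim holds before time $t$, then $\w_i^{(t)}=\sum_{s<t}\omega_s\sum_j\bm P_{s,t}[i,j]\bm n_j^{(s)}$ with deterministic $\omega_s=\theta_s\prod_{s<k<t}(1-\theta_k\kappa_k)$. Consequently,
\[
\|\w_i^{(t)}\|^2=\beta^2\Big(\sum_{s<t}\omega_s\lambda_{s,t}\Big)^2+\alpha^2\sum_{s<t}\omega_s^2\Big(\lambda_{s,t}^2+\frac{1-\lambda_{s,t}^2}m\Big),
\]
which proves the claim at $t$. All the scalars in \eqref{eq:ref} are therefore deterministic. They satisfy $0\le\delta_t\le2\theta_t$ and $0\le\kappa_tr_t\le5$.

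We need two estimates. Let a tilde denote subtraction of the mean over nodes. Unrolling \eqref{eq:ref} gives
\[
\tilde\w_i^{(t)}=\sum_{s<t}\lambda_{s,t}\theta_s\tilde{\bm n}_i^{(s)}-\sum_{s<t}\lambda_{s,t}\theta_s\kappa_s\tilde\w_i^{(s)} .
\]
Take the root mean square of the norms over $i$. It is at most $r_t$ on the left. For the first sum it equals $Y_t:=(\beta^2X_t^2+\alpha^2(1-\frac1m)V_t)^{1/2}$, and for the second it is at most $5X_t\le Y_t/2$. Hence $r_t\ge Y_t/2$, and
\begin{equation}\label{eq:unblocked}
r_t<2\quad\Longrightarrow\quad\beta X_t\le4\ \text{ and }\ \alpha^2V_t\le32 .
\end{equation}

Next, suppose that $U_t\in[6j,6j+2]$ for an integer $j\ge0$. Then $h'(U_t)=1$, so $U_{t+1}-U_t\le\min\{\theta_t,\delta_*\}\mathbf 1[r_t<2]$. All increments of $U_t$ lie in $[0,1]$. If $6j+2<U_T$, the sequence therefore visits $[6j,6j+1]$, and the increments starting in $[6j,6j+2]$ total at least $1$. There are at least $(U_T-2)/6$ such $j$, so
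\begin{equation}\label{eq:progress}
U_T\le2+6\sum_t\min\{\theta_t,\delta_*\}\mathbf 1[r_t<2].
\end{equation}

\textbf{Step 2: The instance.} A point is $\x=(u,v,\bm q,\w)$, where $u,v\in\R$, $\bm q\in\R^{T\times m}$ has rows $\bm q_k$, and $\w=(\bm y,\bm z)\in\R^2\times\R^{T\times m}$. Write $r:=\|\w\|$. For $k$ with $\delta_*<\delta_k\le1$ we have $\alpha\theta_k>0$, and we set
\[
N_k(\bm q_k):=S\Big(\frac2m\sum_{j=1}^m\psi\Big(\frac{m\,q_{k,j}}{\alpha\theta_k}\Big)\Big).
\]
Then $N_k(0)=0$, and $N_k(\bm q_k)=1$ if $\|\bm q_k\|_1=\alpha\theta_k$. Define
\[
U(\x):=u-\sum_{k:\,\delta_k>1}\delta_kS\Big(\frac{u+v-u_k}{\delta_k}\Big)-\sum_{k:\,\delta_*<\delta_k\le1}\delta_kS\big(u+v-u_k+N_k(\bm q_k)\big).
\]
With $\Delta:=U_T+\chi\beta^2$ and $U=U(\x)$, let
\begin{align*}
\hat F(\x)&:=\psi\big(\max\{\Delta+1-U,0\}\big)+S(r-1)h(U)+\psi(r),\\
\hat F_i(\x)&:=\hat F(\x)-\beta\langle\bm c_i,\bm y\rangle\Big[1-\chi\,S\Big(2-\frac{\|\bm y\|}\beta\Big)S\Big(\frac{U-U_T}{\beta^2}\Big)\Big].
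\end{align*}
The $\hat F_i$ average to $\hat F$. The function $\hat F$ is nonnegative, vanishes when $\w=0$ and $u$ is large, and has $\hat F(0)=\Delta+1/2$.

Let $k(\x)$ be the least $k$ with $\theta_k>0$ and $\bm q_k=0$. If it exists and $U(\x)\le U_T$, the stochastic gradient of node $i$ is $\nabla\hat F_i(\x)$ with $\alpha\xi\bm E_{k(\x),i}$ subtracted from both the $\bm q$ block and the $\bm z$ block, where $\xi$ is a uniform sign. Otherwise it is $\nabla\hat F_i(\x)$. This estimate is unbiased and has variance at most $2\alpha^2$.

If $r\ge1$, the radial derivative of $\hat F$ in $\w$ is $1+S'(r-1)h(U)\ge1$. If $r<1$ and $U\le\Delta$, then $(\partial_u-\partial_v)\hat F=-1$, because $(\partial_u-\partial_v)U=1$. Thus
\begin{equation}\label{eq:biggrad}
\|\nabla\hat F(\x)\|^2\ge1/2\qquad\text{unless $r<1$ and $U>\Delta$.}
\end{equation}
When $\chi=1$, the bracket in $\hat F_i$ vanishes on this exceptional open set, so $\nabla\hat F_i=\nabla\hat F$ there.

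\textbf{Step 3: Smoothness.} We claim that for an absolute constant $\ell\ge1$, each $\nabla\hat F_i$ is $\ell$-Lipschitz and has norm at most $\ell\beta$. All the functions involved have locally Lipschitz gradients. It suffices to bound their first and second derivatives almost everywhere along each unit-speed line. Dots denote such derivatives.

Consider $U$ first. In its first sum, the terms vary only while $u+v$ lies in the disjoint intervals $(u_k,u_{k+1})$, and each has derivatives $O(1)$.

For $k$ in the second sum, $m/\alpha^2<\delta_k\le2\theta_k$, so $m/(\alpha\theta_k)^2\le4/\delta_k$. The argument of $S$ in $N_k$ has gradient norm at most $2\sqrt m/(\alpha\theta_k)$, and its gradient is $2m/(\alpha\theta_k)^2$-Lipschitz. Hence $\dot N_k^2$ and $|\ddot N_k|$ are $O(\|\dot{\bm q}_k\|^2/\delta_k)$. It follows that the $k$-th term has first derivative $O(\delta_k+\sqrt{\delta_k}\|\dot{\bm q}_k\|)$ and second derivative $O(\delta_k+\|\dot{\bm q}_k\|^2)$. This term is locally constant unless $|u+v-u_k|\le1$. The indices satisfying that inequality have $\sum\delta_k\le3$, since the intervals $[u_k,u_k+\delta_k)$ are disjoint and have length at most $1$. Also $\sum_k\|\dot{\bm q}_k\|^2\le1$. So both derivatives of $U$ are $O(1)$.

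The functions $\psi(\|\w\|)$ and $S(\|\w\|-1)$ also have both derivatives $O(1)$, and $S$ and $h$ are bounded. By the chain and product rules, both derivatives of $\hat F$ are $O(1)$.

Finally, $\beta\langle\bm c_i,\bm y\rangle S(2-\|\bm y\|/\beta)$ has value $O(\beta^2)$, first derivative $O(\beta)$, and second derivative $O(1)$. The factor $S((U-U_T)/\beta^2)$ lies in $[0,1]$, and both its derivatives are $O(\beta^{-2})$. Their product has first derivative $O(\beta)$ and second derivative $O(1)$. The claim follows.

\textbf{Step 4: D-PSGD follows the trajectory.} Start every node at $0$. We show by induction that at time $t$ node $i$ has
\[
u=u_t,\quad v=0,\quad \w=\w_i^{(t)},\quad \bm q_k=0\ \ (k\ge t),\quad q_{k,j}=\alpha\theta_k\xi_j^{(k)}\bm P_{k,t}[i,j]\ \ (k<t).
\]
Assume this at time $t$. The matrices $\bm P_{k,t}$ are doubly stochastic, so $\|\bm q_k\|_1=\alpha\theta_k$ for $k<t$, both at each node and at the average of the nodes. At all these points, the argument of $S$ in the $k$-th term of $U$ is at least $1$ for $k<t$, and at most $0$ for $k\ge t$. Therefore
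\[
U=u_t-\sum_{k<t:\,\delta_k>\delta_*}\delta_k=U_t\le U_T,
\]
and $\nabla U$ is the unit vector in the $u$ direction.

At node $i$, the gradient $\nabla\hat F_i$ thus has $u$ component $-1+S(r_t-1)h'(U_t)$, has $\w$ component $\kappa_t\w_i^{(t)}-(\beta\bm c_i,0)$, and is zero in $v$ and $\bm q$. If $\alpha\theta_t>0$, then $k(\x)=t$ at every node; otherwise the noise has no effect. One step of \eqref{eq:alg} now reproduces \eqref{eq:ref} and the stated form of $\bm q$, which completes the induction. By \eqref{eq:biggrad}, $\|\nabla\hat F\|^2\ge1/2$ at every local model and every average model up to time $T$.

\textbf{Step 5: Choice of parameters.} Take $C\ge40\ell$ and set
\[
F_i(\x):=\frac{4\epsilon\ell}L\hat F_i\Big(\frac{L\x}{2\ell\sqrt\epsilon}\Big),\qquad\theta_t:=\frac{L\eta_t}\ell,\qquad\alpha^2:=\frac a8,\qquad\beta:=\frac b{4\ell}\ge10,\qquad\chi:=\mathbf 1[M_2>\hat\zeta^2/\epsilon].
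\]
This multiplies gradients by $2\sqrt\epsilon$, and we scale the stochastic gradients likewise. D-PSGD with rates $\eta_t$ becomes the normalized process with rates $\theta_t$. Step~4 gives the required bound $2\epsilon$, and Step~3 gives (A1).

Noise occurs only where $\|\nabla F\|^2\ge2\epsilon$, and its variance is $8\epsilon\alpha^2=\hat\sigma^2+M_1\epsilon$. So (A2) holds, even node by node.

For (A3), we have $\|\nabla F_i\|^2\le4\epsilon\ell^2\beta^2=\epsilon b^2/4\le\max\{\hat\zeta^2,M_2\epsilon\}$, since $b^2\ge2$. This settles the case $\chi=0$. If $\chi=1$, then $M_2\ge b^2/4\ge1$. By Step~2, every point has either $\|\nabla F\|^2\ge2\epsilon$ or $\nabla F_i=\nabla F$ for all $i$, and (A3) holds in both cases.

It remains to bound the initial suboptimality. Put $\vartheta_t:=\min\{\theta_t,\delta_*\}\mathbf 1[r_t<2]/(16\ell)$. Since $A\delta_*\le9$, we have $\vartheta_t\le1/A$. The other hypotheses of Lemma~\ref{lem:pack} follow from \eqref{eq:unblocked}. Hence \eqref{eq:progress} gives $U_T\le2+288\ell\Gamma$. As $\chi\beta^2\le M_2$,
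\[
F(0)-F_{\inf}=\frac{4\epsilon\ell}L\Big(\Delta+\frac12\Big)\le\frac{1152\,\ell^2\epsilon}L(\Gamma+1+M_2).
\]
The theorem follows with $C=1152\,\ell^2$. \qed

\subsection{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Let $\nu_t:=\ln(1/(1-p^{(t)}))\ge p^{(t)}$. Over a $Q$-epoch with its last index removed, $\sum\nu_t<2\ln Q$. On a $2$-epoch $I$ this gives $\sum p^{(t)}\le3$, and so $\sum\gamma_1(p^{(t)})\le3\phi(|I|)$ by Cauchy--Schwarz. On a $K$-epoch it gives $\sum\gamma_2(p^{(t)})\le2/A$. Summing over epochs proves the lower bound.

The last $2$-epoch and the last $K$-epoch each add at most $1$ to $\Gamma$. Every other $K$-epoch has $\sum\nu_t\ge2\ln K$, and hence $\sum\gamma_2(p^{(t)})\ge1/A$. Every other $2$-epoch has $\prod(1-p^{(t)})\le1/4$, and hence $\sum p^{(t)}\ge3/4$. The number $R$ of these $2$-epochs is thus at most $\frac43T\bar p$, and they add at most $\min\{T/A,\sqrt{RT/a},R/b\}\le\frac43T\gamma_1(\bar p)$.
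\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Let $\theta_t\equiv\theta$, where $1/\theta$ is ten times the bracket in \eqref{eq:const}. Then \eqref{eq:stable} holds, and \eqref{eq:general} gives
\[
\frac1T\sum_t\cE_t\le\frac{4Lf_0}{\theta T}+\frac{2\hat\sigma^2\theta}m+16\theta^2(\hat\sigma^2\Lambda_1+\hat\zeta^2\Lambda_2)+\frac{16L^2\Lambda_0\Xi_0}T .
\]
The two middle terms total at most $0.36\epsilon$. The other two total at most $0.64\epsilon$ once $T$ is at least $63$ times \eqref{eq:const}.

For the comparison, we may assume that all gaps are positive. For $s<t$, let $k_{s,t}:=\prod_{j=s+1}^{t-1}(1-p^{(j)}/2)$, so that $\lambda_{s,t}^2\le\lambda_{s,t}\le k_{s,t}$. The bounds on $\Lambda_0$, $\Lambda_1$, and $H_{\max}$ follow by summation. Telescoping gives $\sum_{s<t}k_{s,t}p^{(s)}\le2$. By Cauchy--Schwarz, $(\sum_{s<t}k_{s,t})^2\le2\sum_{s<t}k_{s,t}/p^{(s)}$. Averaging over $t$ gives $\Lambda_2\le2\Pi_2$.
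\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:energy}]
Let $D_*:=\inf_pD(p)/\gamma(p)$, which is positive because $\gamma\le2$. By Theorem~\ref{thm:lower} and \eqref{eq:regime}, a sufficient sequence has $\Gamma-2\ge Lf_0/(2C\epsilon)$. By Lemma~\ref{lem:cap} and Jensen's inequality,
\[
D_*(\Gamma-2)\le\tfrac43TD(\bar p)+\sum_tD(p^{(t)})\le\tfrac73\sum_tD(p^{(t)}).
\]
This proves the lower bound. Conversely, choose $p$ with $D(p)\le2D_*\gamma(p)$. By Lemma~\ref{lem:cap} and Theorem~\ref{thm:upper}, the constant sequence of length $\lceil6000Lf_0/(\epsilon\gamma(p))\rceil$ is sufficient. Its cost is $O(D_*Lf_0/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:accum}]
Choose either the odd or the even $2B$-epochs, whichever carry at least half of the sum. In a chosen epoch $I$, the nodes do not mix. They average $|I|$ stochastic gradients and take one step at the last iteration, with $\theta_t=c\min\{1,|I|/A\}$ and $c=1/50$. In the remaining epochs they only mix. Then $\sum_t\theta_t\ge10L(f_0+L\Xi_0)/\epsilon$.

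Use the exact profile of this modified schedule. Consecutive steps are separated by a full epoch, so they have $\lambda_{s,t}\le1/(2B)$. Since $\theta_t\le c$, the last three inequalities in \eqref{eq:four} hold. Averaging divides $|\bm N_t|^2$ by $|I|$. In the descent step of Theorem~\ref{thm:general}, we may therefore replace $m$ by $m|I|$ at iteration $t$, and $(1+a/(m|I|))\theta_t\le2c$. The last computation in the proof of Theorem~\ref{thm:upper} applies with its term $2c$ replaced by $4c$, and gives a bound of $0.66\epsilon$.
\end{proof}

\end{document}
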